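\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tp}{^{\top}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\loss}{loss}

\title{Clearing random combinatorial markets\\ beyond singleton and swap orders\\[1ex]
\large A sharp threshold for branch-and-bound}
\author{Claude}
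\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A market with only singleton and swap orders can be cleared by one linear
program. With further combination orders, finding an integral execution of
maximum surplus is NP-hard in general, and the standard method is
branch-and-bound. We locate the point at which this method breaks down in a
random market with $n$ contracts and about $N$ orders, where
$N/(n\log n)\to\infty$. The orders have finitely many types, one of which buys
a single unit of a single contract. Their legs are placed uniformly at random.
Their limit prices are independent, with densities that are positive and
Lipschitz near the prices that balance expected demand. Let $\beta$ be the sum
of $k(k-2)$ over the types, weighted by market depth, where $k$ is the number
of legs. If all legs have size one and $\beta<0$, then best-first
branch-and-bound ends after a number of nodes that is bounded in probability,
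whichever fractional variables it selects. If $\beta>0$, or if some leg has
size at least two, then with high probability every tree that branches on
single variables has $2^{\Omega(n)}$ leaves. For legs of size one, this lower
bound survives the addition, at every node, of all cuts that follow from the
bounds and any $c\log n$ clearing constraints, for a constant $c>0$.
\end{abstract}

\section{Introduction}

Futures exchanges list combinations so that a trader can take positions in
several contracts without the risk that only some of them are filled. The
simplest combination swaps one contract for another. \citet{mueller} showed
that an opening auction with singleton and swap orders is a minimum cost flow
problem. One linear program gives both an integral execution of maximum surplus
and consistent prices.

Exchanges also list strips, condors and butterflies. These products are not
arcs of a network, and orders for three contracts already encode set packing
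\citep{rothkopf}. An exchange that admits them to the auction has to solve an
integer program. Worst-case theory does not say whether this is feasible,
because it only looks at which products are listed and ignores how much each of
them is traded. One would like to know how many such orders an auction can
absorb before it stops behaving like a flow problem.

We answer this question for branch-and-bound in a symmetric random market. Up
to an explicit share of multi-leg orders with legs of size one, a bounded
number of linear programs typically clears the market exactly. Beyond that
share, exponentially many are needed.

\subsection{Related work}

Linear clearing prices exist exactly when the linear relaxation has an integral
optimum \citep{bm}. Unimodularity characterizes the product families for which
this always happens \citep{dkm,bk}. \citet{huebner} reports that the duality
gap of the European electricity auction is often zero, and bounds the
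probability of this event in a random market in which most participants are
convex. These results do not address the work that remains when the relaxation
is fractional.

Building on the analysis of integrality gaps by \citet{df}, \citet{ddm} proved
that best-first branch-and-bound builds a tree of polynomial size for random
binary programs with a fixed number of constraints. \citet{borst} obtained the
bound $N^{\operatorname{poly}(n)}$ for Gaussian programs with $N$ variables and
$n$ constraints. Their models are dense, and their bounds are not polynomial
when $n$ grows. Exponential lower bounds on random instances go back at least
to \citet{chvatal}.

For sparse instances, statistical physics predicts transitions between easy and
hard regimes, both for combinatorial auctions \citep{galla} and for the
accuracy of linear relaxations \citep{takabe}. \citet{gns} proved decay of
correlations for weighted independent sets below a critical degree. The closest
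rigorous analogue of our result that we know is the threshold of \citet{abm}
for the resolution complexity of random mixtures of 2-clauses and 3-clauses.

We use several ideas from elsewhere. The integral formula for the optimal basis
is the Poisson form of the density formula of \citet{kb} for regression
quantiles. \citet{knight} studied the limiting distribution of that basis in
fixed dimension. Our reference distribution is a determinantal measure
\citep{lyons}. The last step of the lower bound is an adversary argument in the
style of \citet{pi}. The expression $k(k-2)$ is that of \citet{mr}, although
here it governs the optimal basis and not the hypergraph of all orders, whose
degrees tend to infinity.

\subsection{Contribution}

We consider $n$ contracts and about $N$ orders, with $N/(n\log n)\to\infty$.
Orders are drawn from finitely many types, are placed on uniformly random
contracts, and have independent limit prices with regular densities
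(Definition~\ref{def:model}). Suppose that all legs have size one. An order
with $k$ legs then has the weight $k(k-2)$: a singleton counts $-1$, a swap
$0$, a strip of three contracts $3$, and a condor $8$. Let $\beta$ be the sum
of these weights, each multiplied by the depth of its type.

If $\beta<0$, the number of nodes of best-first branch-and-bound is bounded in
probability, although the numbers of variables and of constraints both grow
(Theorem~\ref{thm:easy}). This holds simultaneously for all rules that select a
fractional variable.

If $\beta>0$, then with high probability no rule for branching on single
variables avoids $2^{\Omega(n)}$ nodes. This remains so if the optimum is known
in advance and all cuts from $c\log n$ constraints are free
(Theorem~\ref{thm:hard}). Without cuts, the same bound holds whenever some type
has a leg of size at least two. The only case of the model that we leave open
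is $\beta=0$ with legs of size one. We are not aware of an earlier proof of a
sharp transition from bounded to exponential size for linear programming based
branch-and-bound on a random integer program.

\section{Exchanges with combination orders}

Let $T=\{1,\dots,n\}$ be the set of contracts and $I$ the set of orders. An
order $i$ has a vector $q_i\in\Z^n\setminus\{0\}$, a positive integer quantity
$u_i$ and a limit price $p_i\in\R$. It asks for up to $u_i$ copies of $q_i$ and
pays at most $p_i$ for each. Negative entries are sales. The contracts $t$ with
$q_{i,t}\ne0$ are the \emph{legs} of the order, and $|q_{i,t}|$ is the
\emph{size} of the leg. The exchange solves
\begin{equation}\label{IP}\tag{IP}
\max\ \sum_{i\in I}p_i\delta_i\qquad\text{s.t.}\quad
\sum_{i\in I}q_i\delta_i=0,\quad 0\le\delta\le u,\quad\delta\in\Z^I .
\end{equation}
The $n$ equations are the \emph{clearing constraints}. Let (LP) be the linear
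relaxation, and let $\Delta\ge0$ be the difference of the two optimal values.

\begin{example}
Take the vectors $(1,1)$, $(1,-1)$, $(-1,0)$ with quantity one and limit prices
$1,0,0$. The optimum of (LP) is $(\frac12,\frac12,1)$, whereas the only
integral solution is zero. Hence $\Delta=\frac12$.
\end{example}

\begin{definition}
A \emph{proof tree} is a binary tree of boxes whose root is $[0,u]$. Each inner
node is split into $\delta_i\le v$ and $\delta_i\ge v+1$, for an order $i$ and
an integer $v$. The \emph{relaxation} of a node is (LP) restricted to its box.
At every leaf, the relaxation must be infeasible or have value at most the
optimum of \eqref{IP}.

In a proof tree \emph{with $s$-row cuts}, the relaxation is strengthened as
follows. For every set $A$ of at most $s$ contracts, it is intersected with the
convex hull of those integral points of the box that satisfy the clearing
constraints of $A$.
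\end{definition}

Every complete run of branch-and-bound on single variables produces a proof
tree. By \emph{best-first branch-and-bound} we mean the usual version without
cuts. It computes an optimal extreme point of each relaxation, and it always
splits an open node of largest value at some variable that is fractional in
this point. We only use that it never splits a node whose value is less than
the optimum of \eqref{IP}.

\section{Modeling the order flow}

\begin{definition}\label{def:model}
Fix a finite set of \emph{types}. Type $\tau$ has a pattern
$\sigma_\tau\in(\Z\setminus\{0\})^{k_\tau}$, a quantity $u_\tau$, a share
$\alpha_\tau>0$ and a probability density $f_\tau$. The shares sum to one. We
assume the following.
\begin{enumerate}
\item Every $f_\tau$ is positive and Lipschitz on $[-1,1]$.
\item Type $0$ has pattern $(1)$ and quantity one. Its orders are called
\emph{unit orders}.
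\item Expected demand vanishes at price zero:
$\sum_\tau\alpha_\tau u_\tau\bigl(\sum_l\sigma_{\tau,l}\bigr)\int_0^\infty f_\tau=0$.
\end{enumerate}
The \emph{random market} has a Poisson number of independent orders, with mean
$N$. An order has type $\tau$ with probability $\alpha_\tau$. It then has
quantity $u_\tau$, its vector is $\sigma_\tau$ placed on a uniformly random
tuple of $k_\tau$ distinct contracts, and its limit price is drawn
independently from $f_\tau$.
\end{definition}

The third assumption says that limit prices are measured relative to the fair
prices. It holds, for instance, if every type has a mirror type with the
opposite pattern and otherwise equal data. The \emph{depth} of a type is
$\omega_\tau=\alpha_\tau u_\tau f_\tau(0)$, which measures the quantity that it
offers per unit of price at the margin. Put
\[
\beta=\sum_\tau\omega_\tau\,k_\tau(k_\tau-2).
\]

Throughout, the types are fixed, $n\to\infty$, and $d:=N/n$ satisfies
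$d/\log n\to\infty$. We write \emph{whp} for ``with probability tending to
one''. The letters $c,C$ denote positive constants that depend only on the
types and may change between occurrences.

\begin{theorem}\label{thm:easy}
In the random market, let all legs have size one and let $\beta<0$. For every
$\varepsilon>0$ there is a constant $L$ such that the following holds with
probability at least $1-\varepsilon$ for all large $n$. We have
$\Delta\le Ln/N$, and every run of best-first branch-and-bound solves
\eqref{IP} with at most $L$ nodes.
\end{theorem}

\begin{theorem}\label{thm:hard}
In the random market, let $\beta>0$, or let some type have a leg of size at
least two. Then whp
\begin{enumerate}
\item[(a)] $cn^2/N\le\Delta\le Cn^2/N$;
\item[(b)] every proof tree has at least $2^{cn}$ leaves, and some proof tree
has at most $N2^{Cn}$ nodes.
\end{enumerate}
If all legs have size one and $\beta>0$, then the lower bound in (b) also holds
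for proof trees with $\lfloor c\log n\rfloor$-row cuts.
\end{theorem}

\section{Derivation of the distribution of the optimal basis}

Let $K$ be an integer that bounds all $\|\sigma_\tau\|_1$ and all $u_\tau$. A
\emph{book} $b$ is a type $\tau$ together with a tuple of $k_\tau$ distinct
contracts. It has a vector $q_b$, a quantity $u_b$ and a density $f_b$. The
limit prices in the books form independent Poisson processes with intensities
$\lambda_bf_b$, where $\lambda_b=\alpha_\tau N/(n(n-1)\cdots(n-k_\tau+1))$. The
books of type $0$ are the \emph{unit books}. For prices $\pi\in\R^n$ put
\[
D(\pi)=\sum_{i:\,p_i>q_i\tp\pi}u_iq_i,\qquad
\Phi(\pi)=\sum_{i\in I}u_i\,(p_i-q_i\tp\pi)^+ .
\]
Thus $D$ is the net demand, and the dual of (LP) is the minimization of $\Phi$.
Almost surely, for every $\pi$ the orders with $p_i=q_i\tp\pi$ have linearly
independent vectors.

\subsection{The prices}

\begin{lemma}\label{lem:prices}
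For every fixed $\eta\in(0,1)$, whp all minimizers of $\Phi$ lie in
$(-\eta,\eta)^n$.
\end{lemma}

\begin{proof}
Since $d/\log n\to\infty$, Poisson tail bounds give the following whp,
uniformly over the contracts. Each contract $t$ is a leg of at most $Cd$
orders, and $D_t(0)=o(d)$. Any two contracts are common legs of $o(d)$ orders.
For fixed $x>0$, every subinterval of $[-1,1]$ of length $x$ contains at least
$cxd$ limit prices of every unit book.

Fix $t$ and put $\kappa=\eta/(4K)$. Let $\Phi^t$ be the part of $\Phi$ that
comes from orders without the leg $t$. Choose a minimizer $\pi^\circ$ of
$\Phi^t$ on the box $[-\eta,\eta]^n$ as a function of those orders, and let
$A=\{t'\ne t:|\pi^\circ_{t'}|>\kappa\}$. All entries of the gradient of
$\Phi^t$ at zero are $o(d)$. Every term of $\Phi^t$ lies above its
linearization at zero. For $t'\in A$, the unit orders for $t'$ exceed their
linearization at $\pi^\circ$ by at least $c\kappa^2d$ in total. Hence
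\[
0\ge\Phi^t(\pi^\circ)-\Phi^t(0)\ge c\kappa^2d\,|A|-o(dn),
\]
so $|A|=o(n)$. Given $A$, the number of orders with the leg $t$ and a leg in
$A$ is Poisson with mean at most $Cd|A|/n$. So whp it is $o(d)$ for all $t$.

Now let $\pi$ minimize $\Phi$ on the box. The function $\Phi-\Phi^t$ varies by
at most $Cd$ on the box, so $\Phi^t(\pi)\le\Phi^t(\pi^\circ)+Cd$. Suppose that
$m$ contracts $t'\ne t$ satisfy $|\pi_{t'}-\pi^\circ_{t'}|>\kappa$. The unit
orders with limit prices in the middle third between these two prices give
\[
\Phi^t(\pi^\circ)\le\Phi^t\Bigl(\frac{\pi+\pi^\circ}2\Bigr)
\le\frac{\Phi^t(\pi)+\Phi^t(\pi^\circ)}2-c\kappa^2dm .
\]
Thus $m\le C/\kappa^2$. So for all but $o(d)$ of the orders with the leg $t$,
all other legs have prices in $[-2\kappa,2\kappa]$.

Suppose that $\pi_t=\eta$. For the orders just described, $q_i\tp\pi$ has the
sign of $q_{i,t}$. They demand no more of $t$ at $\pi$ than at zero, however
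ties are broken. Moreover, at least $c\eta d$ unit orders demand $t$ at zero
but not at $\pi$. The net demand for $t$ is therefore at most
$o(d)-c\eta d<0$, and lowering $\pi_t$ decreases $\Phi$. This is a
contradiction, and $\pi_t=-\eta$ is excluded in the same way. So all minimizers
on the box are interior. By convexity they are exactly the global minimizers.
\end{proof}

\subsection{The basis}

A \emph{basis} is a set $B$ of $n$ books whose vectors form a nonsingular
matrix $Q_B$. We write $\det B$ for $|\det Q_B|$. To resolve degeneracy
symmetrically, we draw an independent standard Gaussian vector $\chi\in\R^n$.
Almost surely no vector $Q_B^{-1}\chi$ has a zero entry. Put
\[
\Theta(B)=\Bigl\{\theta\in Q_B^{-1}\Z^n:\
\theta+\varepsilon Q_B^{-1}\chi\in\prod_{b\in B}(0,u_b)
\text{ for all small }\varepsilon>0\Bigr\}.
\]
These are the points of a lattice in a half-open box. The lattice consists of
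$\det B$ cosets of $\Z^B$, and each coset has $\prod_{b\in B}u_b$ points in the
box.

A \emph{certificate} consists of a basis $B$, one order from each of its books,
and a point $\theta\in\Theta(B)$ with $D(\pi)+Q_B\theta=0$. Here $\pi$ solves
$q_i\tp\pi=p_i$ for the $n$ chosen orders, which we call \emph{basic}.
Certificates are the optimal bases of (LP) with right-hand side
$\varepsilon\chi$ for small $\varepsilon>0$. That program is nondegenerate in
the primal and in the dual, so there is at most one certificate. There is one
if $\Phi$ has a bounded set of minimizers, because the perturbed dual is then
bounded. By Lemma~\ref{lem:prices} this holds whp. We denote the certificate by
$B^*,\theta^*,\pi^*$, and the corresponding optimum of (LP) by $\delta^*$.

Put $w_b=\lambda_bu_bf_b(0)$ and $S=\sum_bw_bq_bq_b\tp$. All diagonal entries
of $S$ equal $a:=d\sum_\tau\omega_\tau\|\sigma_\tau\|_2^2$. By the
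Cauchy--Binet formula,
\[
\mu(B)=\frac{(\det B)^2\prod_{b\in B}w_b}{\det S}
\]
is a probability distribution on bases. For a set $\cA$ of books, let
$\nu(\cA)=\sum_{b\in\cA}w_b\|q_b\|_2^2/(na)$.

\begin{lemma}\label{lem:mu}
We have $\det S\ge ca^n$. For every set $\cA$ of books and every $x>0$,
\begin{align}
\E_\mu\,x^{|B\cap\cA|}&\le C\bigl(1+(x-1)\nu(\cA)\bigr)^n,\label{eq:mgf}\\
\mu(\cA\subseteq B)&\le\prod_{b\in\cA}(Cw_b/a).\label{eq:incl}
\end{align}
\end{lemma}

\begin{proof}
The off-diagonal entries of $S$ are equal and of order $O(a/n)$. So $n-1$
eigenvalues equal $a(1+O(1/n))$. The unit books make every eigenvalue at least
$ca$, and the first claim follows.

The left side of \eqref{eq:mgf} equals
$\det(S+(x-1)\sum_{b\in\cA}w_bq_bq_b\tp)/\det S$. Now use
$\det M\le(\operatorname{tr}M/n)^n$ for positive definite $M$. The left side of
\eqref{eq:incl} is the coefficient of $\prod_{b\in\cA}x_b$ in
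$\det(S+\sum_{b\in\cA}x_bw_bq_bq_b\tp)/\det S$. This coefficient is
$\det(Q_{\cA}\tp S^{-1}Q_{\cA})\prod_{b\in\cA}w_b$, and Hadamard's inequality
applies.
\end{proof}

Fix a small $\eta\le1/(4K)$. The constants $c,C$ do not depend on $\eta$. Let
$\xi_t$ be the number of unit orders for $t$ with limit price above $1/2$, and
let $\cN$ be the event that $|\xi_t-\E\xi_t|\le\eta d$ for all $t$. For a
suitable constant $C_0$, whp every contract is a leg of at most $C_0\eta d$
orders with $|p_i|\le K\eta$. Call a basis \emph{light} if every contract is a
leg of at most $C_0\eta d$ of its books. Then
\[
G=\{\text{the certificate exists, }\|\pi^*\|_\infty<\eta,\
B^*\text{ is light}\}\cap\cN
\]
holds whp.

We use the multivariate Mecke equation \citep[Chapter~4]{lp}. It computes the
expectation of a sum over tuples of distinct points of a Poisson process by
inserting the tuple into the process and integrating against the intensities.
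We insert the $n$ basic orders and substitute $p=Q_B\tp\pi$. These orders
change neither $D(\pi)$ nor $\xi$. So, conditionally on $\chi$,
\begin{multline}\label{eq:mecke}
\Prob(B^*=B,\ \theta^*=\theta,\ \|\pi^*\|_\infty<\eta,\ \cN)\\
=\det B\int_{\|\pi\|_\infty<\eta}\ \prod_{b\in B}\lambda_bf_b(q_b\tp\pi)\;
\Prob\bigl(D(\pi)=-Q_B\theta,\ \cN\bigr)\,d\pi .
\end{multline}
The same identity holds without $\cN$. On the domain of integration,
\begin{equation}\label{eq:flat}
\lambda_bf_b(q_b\tp\pi)=e^{O(\eta)}w_b/u_b .
\end{equation}
Furthermore, $D(\pi)$ is the sum of $\xi$ and an independent integral vector.
The $\xi_t$ are independent Poisson variables with means of order $d$. Within
distance $O(\eta d)$ of the mean, their consecutive probabilities have ratio
$e^{O(\eta)}$. Changing only $\xi$, we obtain for integral $y,y'$ with
$\|y-y'\|_\infty=O(\eta d)$ that
\begin{equation}\label{eq:shift}
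\Prob(D(\pi)=y,\ \cN)\le e^{C\eta\|y-y'\|_1}\,\Prob(D(\pi)=y').
\end{equation}

\begin{proposition}\label{prop:global}
For small fixed $\eta$ and large $n$, all bases $B$ and all
$\theta\in\Theta(B)$ satisfy
\[
\Prob(B^*=B,\ \theta^*=\theta,\ G\mid\chi)\le e^{C\eta n}\,
\frac{\mu(B)}{|\Theta(B)|}.
\]
Consequently, if a property fails with probability $e^{-\Omega(n)}$ when $B$
has law $\mu$ and $\theta$ is uniform in $\Theta(B)$, then it holds whp for
$(B^*,\theta^*)$.
\end{proposition}

\begin{proof}
Put $\bar\mu(B)=\mu(B)/|\Theta(B)|=\det B\prod_{b\in B}(w_b/u_b)/\det S$. We may
assume that $B$ is light. For a light basis $B'$ and $\theta'\in\Theta(B')$,
the vector $Q_B\theta-Q_{B'}\theta'$ has maximum norm $O(\eta d)$ and
$\ell_1$-norm $O(n)$. So \eqref{eq:mecke}--\eqref{eq:shift} give
\[
\bar\mu(B')\,\Prob(B^*=B,\theta^*=\theta,G\mid\chi)\le
e^{C\eta n}\,\bar\mu(B)\,\Prob(B^*=B',\theta^*=\theta'\mid\chi).
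\]
Sum over these $(B',\theta')$. The books with a given leg have $\nu=O(1/n)$.
Hence by \eqref{eq:mgf} the light bases have measure at least
$1-Cne^{-C_0\eta d}\ge1/2$. This proves the inequality. For the last statement,
choose $\eta$ small enough.
\end{proof}

\subsection{The reduced costs}

The \emph{cost} of a nonbasic order $j$ is $r_j=d\,|p_j-q_j\tp\pi^*|>0$. Every
feasible solution $\delta$ of (LP) satisfies
\begin{equation}\label{eq:loss}
\loss(\delta):=d\,p\tp(\delta^*-\delta)
=\sum_{j\text{ nonbasic}}r_j\,|\delta_j-\delta_j^*| .
\end{equation}
The smallest loss of an integral solution is $d\Delta$. Let $R_t(L)$ be the
least $x$ such that contract $t$ has $L$ executed and $L$ non-executed nonbasic
unit orders of cost at most $x$. Let $\cF$ be the $\sigma$-field generated by
$\chi$, the list of orders with their books, the set of basic orders with their
limit prices, and $\delta^*$.

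\begin{lemma}\label{lem:costs}
Fix $L$. There is a constant $C_L$ such that, on an $\cF$-measurable event that
holds whp,
\begin{equation}\label{eq:tail}
\Prob(R_t(L)>x\mid\cF)\le C_Le^{-cx}\qquad(t\in T,\ 0\le x\le d/2).
\end{equation}
Whp $\sum_tR_t(L)^2\le C_Ln$ and $\sum_je^{-r_j}\le Cn$. For fixed $x>0$, whp
at most $Cxn$ nonbasic orders have cost at most $x$.
\end{lemma}

\begin{proof}
The only condition that $\cF$ puts on the limit prices of the nonbasic orders
is that each lies on a prescribed side of $q_j\tp\pi^*$. So they are
conditionally independent, with their original densities restricted to these
sides. Whp $\|\pi^*\|_\infty\le1/(4K)$, there are at most $2N$ orders, and
every contract has at least $cd$ executed and $cd$ non-executed nonbasic unit
orders. On this event,
\[
cx/d\le\Prob(r_j\le x\mid\cF)\le Cx/d\qquad(0\le x\le d/2).
\]
A binomial tail bound gives \eqref{eq:tail}. In particular, whp
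$R_t(L)\le d/2$ for all $t$. The other claims follow from Chebyshev's
inequality for the sums of the conditionally independent variables
$\min\{R_t(L),d/2\}^2$, $e^{-r_j}$ and $\mathbf 1\{r_j\le x\}$, respectively.
\end{proof}

Both theorems use the following \emph{repair rule}. Let $I_f$ be the set of
orders that are fractional in $\delta^*$. For
$x\in\prod_{i\in I_f}[\lfloor\delta_i^*\rfloor,\lceil\delta_i^*\rceil]$, put
$z(x)=\sum_{i\in I_f}(x_i-\delta^*_i)q_i$. We obtain $\delta(x)$ from
$\delta^*$ by using $x$ on $I_f$ and restoring each clearing constraint with
nonbasic unit orders, cheapest first. If $z_t>0$, we cancel a total amount
$z_t$ of executed ones. If $z_t<0$, we execute a total amount $-z_t$ of
non-executed ones. Whp this is possible whenever $\|z\|_\infty$ is below a fixed
constant, and
\begin{equation}\label{eq:repair}
\loss(\delta(x))\le\sum_{t:\,z_t\ne0}|z_t|\,R_t(\lceil|z_t|\rceil).
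\end{equation}
The vector $\sum_{i\in I_f}\delta_i^*q_i$ is integral. Hence $\delta(x)$ is
integral if $x$ is.

\section{Clearing below the threshold}\label{sec:easy}

In this section all legs have size one and $\beta<0$. Equivalently,
\[
\rho:=\frac{\sum_\tau\omega_\tau k_\tau(k_\tau-1)}{\sum_\tau\omega_\tau k_\tau}<1 .
\]
We show that branching can only affect a bounded set of orders.

\subsection{Modeling the basis as a directed graph}

A \emph{frame} on a nonempty set $U\subseteq T$ is a set $F$ of $|U|$ books
with linearly independent vectors and with all legs in $U$. Let $\det F$ be the
absolute determinant of these vectors on $U$, and put
\[
m(F)=(\det F)^2\prod_{b\in F}(w_b/a).
\]
A \emph{matching} of $F$ is a bijection that assigns to each $t\in U$ a book of
$F$ with the leg $t$. The number $\per F$ of matchings is at least
$\det F\ge1$. A matching defines a directed graph, with arcs from each contract
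to the other legs of its book. The \emph{closure} $\cl(t)$ is the set of
contracts reachable from $t$, including $t$.

If no arc leaves a set of contracts, then the books matched to it form a frame,
because the matrix is block triangular. Conversely, every matching must match a
subframe to its own contracts, so no arc leaves them. Hence the books matched
to $\cl(t)$ form the smallest subframe that covers $t$. In particular, closures
and strongly connected components do not depend on the matching. A frame on $U$
is \emph{rooted at $t$} if $\cl(t)=U$.

\begin{lemma}\label{lem:rooted}
Every frame satisfies $\mu(F\subseteq B)\le Cm(F)$. For large $n$, the sum of
$m(F)$ over all frames of size $v$ rooted at a given contract is at most
$Ce^{-cv}$.
\end{lemma}

\begin{proof}
Block triangularity and the Cauchy--Binet formula give
\begin{equation}\label{eq:block}
\mu(F\subseteq B)=(\det F)^2\prod_{b\in F}w_b\cdot
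\frac{\det S[T\setminus U]}{\det S},
\end{equation}
where $S[\cdot]$ denotes a principal submatrix. The first claim follows from
Hadamard's inequality and $\det S\ge ca^n$.

For the second claim, put
$\gamma(x)=\sum_\tau\omega_\tau k_\tau x^{k_\tau-1}/\sum_\tau\omega_\tau k_\tau$.
Since $\gamma(1)=1$ and $\gamma'(1)=\rho<1$, there is $x>1$ with $\gamma(x)<x$.
Enlarge the set of contracts to $n'=\lceil xn\rceil$, and give every book the
weight $w_b$ that books of its type had before. The new matrix $S'$ has
diagonal $a'=(\gamma(x)+o(1))a$. Let $\mu'$ be the new distribution on bases.
By \eqref{eq:block} and Fischer's inequality,
$\mu'(F\subseteq B)\ge m(F)(a/a')^{v}$.

A basis contains exactly one frame rooted at $t$. So in the enlarged market the
sum in question is at most $(a'/a)^v$. By symmetry, the frames within $T$
contribute the fraction $\binom{n-1}{v-1}/\binom{n'-1}{v-1}\le x^{1-v}$ of it.
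This gives the bound $x(\gamma(x)/x+o(1))^v$.
\end{proof}

The factor $e^{C\eta n}$ in Proposition~\ref{prop:global} is too large for
small frames. The next lemma replaces it by a factor that depends only on the
size of the frame.

\begin{lemma}\label{lem:local}
For every $\zeta>0$ there is an event $G'$ that holds whp and has the following
property. Fix $h\ge0$ and $\Gamma>0$, and let $n$ be large. Let $F$ be a frame,
with $|F|\le\sqrt n$ if $h\ge1$. Let $b_1,\dots,b_h$ be books and let
$\cR\subseteq[0,\Gamma]^h$ be measurable. Let $Y$ count the tuples of distinct
nonbasic orders from these books whose vector of costs lies in $\cR$. Then
\[
\E\bigl[Y;\ F\subseteq B^*,\ G'\bigr]\le
C^{h+1}e^{\zeta|F|}\,m(F)\,\vol(\cR)\prod_{l=1}^h\frac{\lambda_{b_l}}d .
\]
For $h=0$ we read $Y=\vol(\cR)=1$.
\end{lemma}

\begin{proof}
Let $w_0$ be the weight of a unit book. Then $\varphi=w_0/a$ is a positive
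constant, and it is the value of $\nu$ on the set of unit books. Choose
$\varepsilon>0$ with $1+2\varepsilon/\varphi\le e^{\zeta/2}$, and then choose
$\eta$ small. Let $G'$ be the event that $G$ holds and $B^*$ contains at most
$(\varphi+\varepsilon)n$ unit books. By \eqref{eq:mgf} and
Proposition~\ref{prop:global}, it holds whp.

Let $F$ be a frame on $U$ and put $v=|U|$. If $v>\varepsilon n$, then $h=0$.
Proposition~\ref{prop:global} and Lemma~\ref{lem:rooted} give the bound
$Ce^{C\eta n}m(F)$, which suffices for $C\eta\le\zeta\varepsilon$.

Let $v\le\varepsilon n$, and let $F_0$ consist of the unit books of $U$. We
compare each basis $B=F\cup H$, where $H=B\setminus F$, with the basis
$B_0=F_0\cup H$. We have $\det B=\det F\det B_0$. The rows outside $U$ involve
only $H$, so $\Theta(B)$ and $\Theta(B_0)$ allow the same vectors $\theta_H$.
Each of them has $\det F\prod_{b\in F}u_b$ extensions $\theta\in\Theta(B)$,
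namely the points of a coset of $Q_F^{-1}\Z^U$ in a half-open box. It has
exactly one extension $\theta_0\in\Theta(B_0)$. If $B$ is light, then
$Q_B\theta-Q_{B_0}\theta_0$ has maximum norm $O(\eta d)$ and $\ell_1$-norm
$O(v)$.

We derive \eqref{eq:mecke} again, now also inserting the $h$ nonbasic orders.
Their limit prices are below $1/2$, so they do not change $\xi$. They shift
$D(\pi)$ by a vector of $\ell_1$-norm at most $K^2h$. Integrating over their
limit prices gives a factor of at most $C^h\vol(\cR)\prod_l\lambda_{b_l}/d$.
Now apply \eqref{eq:shift} for each $\pi$, and apply \eqref{eq:flat} to the
books of $F$ and $F_0$ only. After summation over $H$, $\theta_H$ and
integration over $\chi$, the expectation is at most
\[
C^h\vol(\cR)\prod_l\frac{\lambda_{b_l}}d\cdot
e^{C\eta v}\,(\det F)^2\prod_{b\in F}\frac{w_b}{w_0}\cdot P_0 .
\]
Here $P_0$ is the probability that $B^*$ contains $F_0$ and has at most
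$(\varphi+2\varepsilon)n$ unit books. The law of $B^*$ is invariant under
permutations of the contracts, so $P_0\le(\varphi+2\varepsilon)^v$. Since
$(\det F)^2\prod_{b\in F}(w_b/w_0)=m(F)\varphi^{-v}$, the claim follows for
$C\eta\le\zeta/2$.
\end{proof}

\subsection{The neighborhood of the cycles}

Fix a matching of $B^*$, and write $B^*[U]$ for the basic orders matched to
$U$. A \emph{knot} is a strongly connected component with at least two
contracts. An \emph{item} is a knot or a nonbasic order. Its \emph{shadow} is
the union of the closures of its contracts or of its legs. The vector
$Q_{B^*}^{-1}q_j$ is supported on the basic orders matched to the shadow of
$j$. So only these basic orders react to a change of $\delta_j$.

A \emph{chain} of length $h$ is a knot followed by $h$ distinct nonbasic
orders, such that consecutive shadows intersect. Its cost is the sum of the
costs of its orders. Let $J(\Gamma)$ be the set of orders on chains of cost at
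most $\Gamma$. Let $U(\Gamma)$ be the union of the shadows of these orders and
of all knots. Put
\[
W(\Gamma)=J(\Gamma)\cup B^*[U(\Gamma)].
\]
Outside $U(0)$, the basis matrix can be ordered as a triangular block with
diagonal entries $\pm1$, and no order of $B^*[U(0)]$ has a leg there. Hence
$I_f\subseteq B^*[U(0)]$.

The \emph{incidence graph} of a set of orders is the bipartite graph that joins
them to their legs. Suppose that each of its components has at most one cycle.
A square submatrix within one component then has at most two matchings, so its
determinant is at most two in absolute value. It follows that
\begin{equation}\label{eq:half}
\text{every nonsingular square submatrix has a half-integral inverse.}
\end{equation}

\begin{proposition}\label{prop:structure}
Fix $\Gamma>0$. Then $|W(\Gamma)|$ is bounded in probability. Whp every
component of the incidence graph of $W(\Gamma)$ has exactly one cycle, which
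comes from a knot. Whp all entries of $Q_{B^*}^{-1}$ have absolute value at
most two.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:local} with $\zeta$ smaller than the decay rates $c$ in
Lemma~\ref{lem:rooted} and in the exploration below. By these two lemmas, the
probability that $G'$ holds and some closure has more than $\log^2n$ contracts
is at most $n\sum_{v>\log^2n}Ce^{(\zeta-c)v}=o(1)$. All counts below are taken
on the event that $G'$ holds and there is no such closure.

\emph{Comparison with independent choices.} Let every contract $t$
independently pick a book with the leg $t$, where $b$ has probability $w_b/a$.
The number of other legs has mean $\rho$, and these legs are uniformly random.
The books picked on $U$ form a given frame $F$ with probability
$\per F\prod_{b\in F}(w_b/a)$.

We count sequences of $h+1$ items, and represent each knot by one of its
contracts. The shadows are explored in stages $0,\dots,h$. Stage $l$ first
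\emph{draws} the representative or the legs of item $l$. It then draws the
heads of the arcs of every contract that it discovers for the first time. A
draw of a contract that was discovered before is a \emph{hit}. Let $X$ be the
number of hits, let $v_l$ be the number of new contracts in stage $l$, and put
$v=\sum_lv_l\le K(h+1)\log^2n$.

Regard the $v+X$ draws as edges of a graph on the $v$ contracts and the $h+1$
items. The draws that are not hits form a forest. Up to pendant vertices, this
graph is the incidence graph with its matching edges contracted. So if it is
connected, the incidence graph has $X-h$ independent cycles. Two matchings of
the explored frame $F$ differ by an element of the binary cycle space. In all
cases, therefore, $\per F\le2^X$ and
$m(F)\le2^X\per F\prod_{b\in F}(w_b/a)$.

A sum over representatives is $n$ times an average over a uniform contract.
Since $\sum_b\lambda_b/d=n$, a sum over books with weights $\lambda_b/d$ is $n$
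times an average over a book with uniformly random legs. Consider any property
of the shadows, of the strongly connected components and of $X$. By
Lemma~\ref{lem:local}, the expected number of sequences that have this property
and costs in $\cR$ is at most
\begin{equation}\label{eq:first}
C^{h+1}\vol(\cR)\,n^{h+1}\,
\E_{\rm ind}\bigl[2^Xe^{\zeta v};\ \text{the property},\ v\le K(h+1)\log^2n\bigr].
\end{equation}
Here $\E_{\rm ind}$ refers to the independent choices.

\emph{The exploration.} Fix $v_0,\dots,v_h$. The out-degrees, listed in the
order of exploration, are independent and bounded, with mean $\rho<1$. Stage
$l$ requires that a specified block of $v_l$ of them has sum at least $v_l-K$.
The blocks are disjoint, so these events together have probability at most
$\prod_lCe^{-cv_l}$. Given the out-degrees, stage $l$ makes at most $K(v_l+1)$
draws. Given the past, a draw falls into a specified set of $y$ contracts with
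probability at most $2y/n$. Summing over the positions of the hits and over the
$v_l$, we obtain for fixed $h$ and $x$ that
\begin{equation}\label{eq:hits}
\E_{\rm ind}\bigl[v\,2^Xe^{\zeta v};\ X\ge x,\ v\le K(h+1)\log^2n\bigr]=O(n^{-x}).
\end{equation}

Consider connected families of $h+1$ items that contain a knot and whose orders
cost at most $\Gamma$ each. They have $X\ge h+1$. By \eqref{eq:first} and
\eqref{eq:hits}, their expected number is $O(1)$, even if each is weighted by
$v$. Those with more than one cycle have $X\ge h+2$, and their expected number
is $O(1/n)$.

\emph{Long chains are expensive.} Call a chain \emph{induced} if
nonconsecutive shadows are disjoint. For such a chain, stage $0$ hits its own
representative, and each stage $l\ge1$ hits one of the $v_{l-1}$ contracts that
were new in stage $l-1$. The contribution of $X=h+1$ to the expectation in
\eqref{eq:first} is therefore at most
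\[
n^{-(h+1)}\sum_{v_0,\dots,v_h}\ \prod_{l=0}^hC(v_l+1)^2e^{(\zeta-c)v_l}
\le(C/n)^{h+1}.
\]
The cost vectors with sum at most $\Gamma$ have volume $\Gamma^h/h!$. So an
induced chain of length $h$ and cost at most $\Gamma$ exists with probability
at most $C^{h+1}\Gamma^h/h!+o(1)$, which is small for large fixed $h$.

Every chain can be shortened to an induced chain with the same ends and no
larger cost. So, with probability close to one, every order of $J(\Gamma)$ lies
on a chain of length less than $h$ and cost at most $\Gamma$. The bound $O(1)$
now shows that $|W(\Gamma)|$ is bounded in probability. The bound $O(1/n)$ then
shows that whp no component has two cycles. Each component contains a knot,
which supplies its cycle.

Finally, explore the closure of an arbitrary contract, with $h=0$. By
\eqref{eq:first} and \eqref{eq:hits}, whp no closure has $X\ge2$. The frame on
each $\cl(t)$ then has at most one cycle, so its minors are at most two in
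absolute value. Column $t$ of $Q_{B^*}^{-1}$ is a column of the inverse of this
frame, extended by zeros. Cramer's rule gives the last claim.
\end{proof}

\subsection{Branching stays in the neighborhood}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Round all orders of $I_f$ down and apply the repair rule. The set $U(0)$ is
$\cF$-measurable, and its size is bounded in probability. By \eqref{eq:tail}
and \eqref{eq:repair}, so is $d\Delta$.

Choose constants $g$ and then $L_1$ such that, with probability at least
$1-\varepsilon/2$ for large $n$, we have $d\Delta\le g$ and $|W(4g)|\le L_1$.
Put $M=7gKL_1$. We write $J_l,U_l,W_l$ with $l=0,1,2$ for the sets that belong
to $\Gamma=2g$, $4g$, $4g+M$. We may assume that the two whp statements of
Proposition~\ref{prop:structure} hold for $W_2$. The rest of the proof is
deterministic.

\medskip\noindent\emph{Claim.} Let the box of a node differ from $[0,u]$ only
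on $W_0$. Let $\delta^\circ$ be an optimal extreme point of its relaxation, and
suppose that $\loss(\delta^\circ)\le g$. Then all fractional orders of
$\delta^\circ$ lie in $W_0$.

\medskip
We define an auxiliary program. It keeps the clearing constraints and fixes all
orders outside $W_2$ at their values in $\delta^*$, which are integral. It
imposes the bounds of the node on $J_2$ and on $B^*[U_1]$, and no bounds on
$B^*[U_2\setminus U_1]$. For each $i\in B^*[U_1]$ it has two nonnegative slack
variables with the columns $q_i$ and $-q_i$. It minimizes
$\sum_{j\in J_2}r_j|\delta_j-\delta_j^*|$ plus $3g$ times the sum of the
slacks. This objective is linear, because each $\delta^*_j$ is $0$ or $u_j$.

\emph{Step 1: the auxiliary optimum is at most $\loss(\delta^\circ)$.} Keep the
values of $\delta^\circ$ on $J_2$ and on $B^*[U_1]$, and reset the nonbasic
orders outside $J_2$ to $\delta^*$. The slacks replace the effect of the reset
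orders on $B^*[U_1]$, and the unbounded variables are determined by the
clearing constraints. A reset order $j$ has such an effect only if its shadow
meets $U_1$. In that case $r_j>M$, since $j\notin J_2$. The entries of
$Q_{B^*}^{-1}q_j$ are at most $2K$ in absolute value, so its slacks cost at
most $3g\cdot2KL_1<M$ per unit. The resulting value is thus at most
$\loss(\delta^\circ)$. It is strictly smaller if $\delta^\circ$ and $\delta^*$
differ on some nonbasic order outside $J_2$.

\emph{Step 2: the auxiliary optimum is at least $\loss(\delta^\circ)$.} The
unbounded variables have independent columns, so there is an optimal extreme
point $\delta'$. Up to sign, the slack columns repeat columns of $W_2$. Hence
$\delta'$ is half-integral by \eqref{eq:half}. Its value is at most $g$. So all
slacks vanish, and the set $J'$ of nonbasic orders with
$\delta'_j\ne\delta^*_j$ has total cost at most $2g$.

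Join two orders of $J'$ if their shadows intersect. Suppose that the shadows of
some component all avoid $U_0$. We reset its orders, and the basic orders in
their shadows, to $\delta^*$. This preserves the clearing constraints. It also
preserves the bounds, because none of these orders lies in $W_0$. It lowers the
objective, which is impossible. So every component has a shadow that meets
$U_0$, and therefore $J'\subseteq J_1$. It follows that $\delta'$ agrees with
$\delta^*$ on all basic orders outside $B^*[U_1]$. Thus $\delta'$ is feasible
for the node, and its value is at least $\loss(\delta^\circ)$.

\emph{Step 3: the fractional orders.} By Steps 1 and 2, $\delta^\circ$ agrees
with $\delta^*$ outside $W_2$. Its fractional orders lie in $W_2$ and have
independent vectors, so $\delta^\circ$ is half-integral by \eqref{eq:half}. The
set $J^\circ$ of nonbasic orders with $\delta_j^\circ\ne\delta_j^*$ therefore
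has total cost at most $2g$.

Take a component of the incidence graph of the fractional orders, with $y$
contracts. It has at most $y$ orders, by linear independence. It has at least
$2y$ edges, because a clearing constraint with coefficients $\pm1$ cannot
contain exactly one fractional order. So it contains a cycle, and this cycle
comes from a knot.

Now group the knots and the orders of $J^\circ$ into components by
intersection of shadows. Different groups cover disjoint sets of contracts.
Every fractional order lies in $J^\circ$ or is matched to one of these shadows,
so all its legs are covered by one group. By the previous paragraph, this group
contains a knot. All its nonbasic orders then lie on chains of cost at most
$2g$. Hence the fractional order lies in $W_0$, which proves the claim.

\medskip
Best-first branch-and-bound only splits nodes of loss at most $d\Delta\le g$.
By the claim and induction, it only branches on orders of $W_0$. The leaves
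partition the integral values of these orders into nonempty sets. So there are
at most $(K+1)^{L_1}$ leaves.
\end{proof}

\section{Clearing above the threshold}

We now work under the assumptions of Theorem~\ref{thm:hard}. We first show that
every integral solution is far from $\delta^*$. We then show that each
branching removes only a small part of the gap.

\subsection{The integrality gap}

\begin{lemma}\label{lem:volume}
$\E_\mu[1/\det B]\le e^{-cn}$ for large $n$.
\end{lemma}

\begin{proof}
The zonotope $Z=\sum_bw_b[-q_b/2,q_b/2]$ has volume
$\sum_B\det B\prod_{b\in B}w_b$ \citep{shephard}. So the expectation equals
$\vol Z/\det S$, and it suffices to show that $\vol Z\le e^{-cn}a^n$. The set
$Z$ lies in the centered cube with side
$d\sum_\tau\omega_\tau\|\sigma_\tau\|_1$. If some leg has size at least two,
this side is at most $(1-c)a$, and we are done.

Otherwise the side is $a$, and the number $\rho$ of Section~\ref{sec:easy}
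exceeds one. Fix a small $\varepsilon>0$. Let $\psi\in\{0,\pm1\}^n$ have
$\lfloor\varepsilon n\rfloor$ entries of each sign. Consider a random book of a
type with $k$ legs. Up to $o(1)$, a given leg lies in the support of $\psi$
with probability $2\varepsilon$. A given pair of legs lies in the support and
cancels in $q_b\tp\psi$ with probability $2\varepsilon^2$. Three or more legs
lie in the support with probability $O(\varepsilon^3)$. The mean of
$|q_b\tp\psi|$ is therefore
$2k\varepsilon-2k(k-1)\varepsilon^2+O(\varepsilon^3)+o(1)$. Consequently,
\[
\max_{y\in Z}\psi\tp y=\frac12\sum_bw_b|q_b\tp\psi|
=an\bigl(\varepsilon-\rho\varepsilon^2+O(\varepsilon^3)+o(1)\bigr).
\]

For a uniform point $y$ of the cube, the maximum of $\psi\tp y$ over these
$\psi$ is attained on the largest and the smallest coordinates of $y$. Its mean
is $an(\varepsilon-\varepsilon^2+o(1))$. It changes by at most $a$ when one
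coordinate changes. As $\rho>1$, the bounded differences inequality shows that
$y\in Z$ has probability at most $e^{-cn}$ if $\varepsilon$ is small enough.
\end{proof}

We use the rounding theorem of \citet{bf} in the following form. If all columns
of a matrix have $\ell_1$-norm at most $K$, then the entries of any real vector
can be rounded up or down so that each entry of its image changes by at most
$K$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
For a given $z\in\Z^n$, a uniform $\theta\in\Theta(B)$ lies in
$\Z^B+Q_B^{-1}z$ with probability $1/\det B$. At most $\binom{2n+m}{m}$
integral vectors $z$ have $\|z\|_1\le m$. Let $c_1>0$ be a small constant. By
Lemma~\ref{lem:volume} and Proposition~\ref{prop:global}, whp
\[
\theta^*\notin\Z^{B^*}+Q_{B^*}^{-1}z
\quad\text{for all $z\in\Z^n$ with }\|z\|_1\le K^2c_1n .
\]
An integral solution $\delta$ satisfies
$\theta^*=\delta_{B^*}+Q_{B^*}^{-1}\sum_jq_j(\delta_j-\delta^*_j)$, where $j$
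runs over the nonbasic orders. So it differs from $\delta^*$ on more than
$c_1n$ of them. By Lemma~\ref{lem:costs}, there is a constant $x>0$ such that
whp at most $c_1n/2$ nonbasic orders cost at most $x$. Now \eqref{eq:loss}
gives $d\Delta\ge c_1xn/2$.

For the upper bound, round $I_f$ so that $\|z\|_\infty\le K$ and apply the
repair rule. Then \eqref{eq:repair} and Lemma~\ref{lem:costs} give
$d\Delta\le K\sum_tR_t(K)\le Cn$.
\end{proof}

\subsection{The size of the tree}

The \emph{degree} of a contract in a basis is the number of its books that have
this leg.

\begin{lemma}\label{lem:prune}
There is $c_2>0$ such that for every $\varepsilon>0$ there is a constant $D_0$
with the following property. Whp there is a set $I_0$ of at most
$2\varepsilon n$ basic orders that contains all basic orders with a leg of
degree above $D_0$, and that meets every cycle with at most
$s=\lfloor c_2\log n\rfloor$ contracts in the incidence graph of $B^*$.
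\end{lemma}

\begin{proof}
By Proposition~\ref{prop:global}, it suffices to bound the probability of
failure under $\mu$ by $e^{-\Omega(n)}$.

At most $Kn/D_0$ contracts have degree above $D_0$. The books with a leg in a
fixed set $A$ have $\nu\le C|A|/n$. By \eqref{eq:mgf}, more than
$\varepsilon n$ of them lie in $B$ with probability at most
$Ce^{C|A|-\varepsilon n}$. For large $D_0$, the sum over all $A$ with
$|A|\le Kn/D_0$ is at most $Ce^{-\varepsilon n/2}$.

The books with two given legs satisfy $\sum w_b/a\le C/n$. So the right side of
\eqref{eq:incl}, summed over all cycles with at most $s$ contracts, is at most
$C^s$. Choose $c_2$ with $C^s\le n^{1/3}$ and put
$m=\lceil\varepsilon n/s\rceil$. The probability that $B$ contains $m$ such
cycles with disjoint sets of books is at most
$n^{m/3}/m!\le n^{-m/2}\le e^{-\varepsilon n/(2c_2)}$. Otherwise a maximal
family of such cycles has at most $\varepsilon n$ books, and these books meet
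every short cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b) and of the statement on cuts]
Take a small $\varepsilon>0$, and let $I_0$, $D_0$ and $s$ be as in
Lemma~\ref{lem:prune}. A \emph{state} is a vector $x$ on $I_f$ in which some
coordinates of $\delta^*$ have been rounded. The other coordinates are
\emph{free} and keep their values. In the initial state exactly the orders of
$I_f\cap I_0$ are rounded, in such a way that $\|z(x)\|_\infty\le K$. Later
states round further coordinates. Let $[x]$ be the set of vectors obtained from
$x$ by moving the free coordinates within their unit intervals. Every contract
is a leg of at most $D_0$ free orders. So all $x'\in[x]$ satisfy
$\|z(x')\|_\infty\le L:=K(D_0+1)$, and $\delta(x')$ is defined.

Given a proof tree, we walk down from the root and maintain a state $x$ such
that $\delta(x')$ lies in the box of the current node for all $x'\in[x]$. Let
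the node be split into $\delta_i\le v$ and $\delta_i\ge v+1$. On $[x]$, the
coordinate $\delta_i(x')$ is constant, or equals $x'_i$, or is a monotone
function of one $z_t(x')$. So it depends on at most $D_0$ free coordinates. Its
minimum and its maximum are attained by rounding these coordinates, and both
are integers.

If the maximum is at most $v$ or the minimum is at least $v+1$, we move to the
corresponding child and keep the state. Otherwise the walk \emph{forks}. It
enters the first child with a minimizing rounding and the second child with a
maximizing rounding. In both cases the invariant is preserved.

Consider the state after $m$ forks. The forks have changed $z$ on at most
$KD_0m$ contracts. Among the other contracts, at most $2K\varepsilon n$ have
$z_t\ne0$, and these satisfy $|z_t|\le K$. By \eqref{eq:repair},
Lemma~\ref{lem:costs} and the Cauchy--Schwarz inequality,
\[
\loss(\delta(x))\le K\sqrt{2K\varepsilon n\cdot C_Kn}+L\sqrt{KD_0m\cdot C_Ln}.
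\]
By part (a), we can choose first $\varepsilon$ and then $c_3>0$ such that this
is less than $d\Delta$ for all $m\le c_3n$. Then $\delta(x)$ is feasible for
the relaxation of the node, and its value exceeds the optimum of \eqref{IP}. So
the node is not a leaf. Every branch of the walk therefore forks more than
$c_3n$ times, and the tree has at least $2^{c_3n}$ leaves.

Now let all legs have size one, and let $A$ be a set of at most $s$ contracts.
The fractional orders of $\delta(x)$ are free orders or unit orders. By the
choice of $I_0$, their incidence graph restricted to $A$ is a forest. The
corresponding matrix has entries $0,\pm1$ and is thus totally unimodular. Fix
the integral coordinates of $\delta(x)$, confine the others to their unit
intervals, and impose the clearing constraints of $A$. This gives an integral
polytope that contains $\delta(x)$ and lies in the box of the node. So
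$\delta(x)$ satisfies all $s$-row cuts, and the lower bound is unchanged.

For the upper bound, fix the nonbasic orders one after another, with at most
$K$ splits each. A node becomes a leaf as soon as the fixed orders contribute
more than $d\Delta$ to \eqref{eq:loss}. After any number of orders, the number
of remaining nodes is at most
\[
e^{d\Delta}\prod_j(1+Ke^{-r_j})\le e^{Cn},
\]
by part (a) and Lemma~\ref{lem:costs}. Fixing the basic orders at the end adds
a factor of at most $(K+1)^n$. Whp there are at most $2N$ orders, so this proof
tree has at most $N2^{Cn}$ nodes.
\end{proof}

\section{Threshold example}

\begin{example}
Consider a random market with singleton orders, swaps $(1,-1)$ and condors
$(1,-1,-1,1)$. Let all quantities be one, let buying and selling be equally
likely, and let all limit prices be standard normal. Then $\beta<0$ exactly if
there are more than eight singleton orders per condor. The share of swaps plays
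no role.

With $60\%$ singletons, $33\%$ swaps and $7\%$ condors, the number of linear
programs that best-first branch-and-bound solves is bounded in probability.
With $60\%$ singletons, $32\%$ swaps and $8\%$ condors, it is whp exponential
in $n$.

A butterfly $(1,-2,1)$ has a leg of size two. So any fixed positive share of
butterflies forces exponential proof trees without cuts. We make no claim about
cuts in that case.
\end{example}

\section{Summary}

We studied how far the efficient clearing of singleton and swap orders extends
in a symmetric random market. For legs of size one, the sign of
$\sum_\tau\omega_\tau k_\tau(k_\tau-2)$ decides the behavior of
branch-and-bound. If it is negative, fractional values arise only from a few
cycles of the optimal basis, and best-first branching never leaves a
neighborhood of these cycles whose size is bounded in probability. If it is
positive, the integrality gap is larger by a factor of order $n$, and whp every
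proof tree is exponential, even with cuts from logarithmically many
constraints.

The lower bound concerns branching on single variables. It does not cover
general disjunctions or cuts derived from other cuts, and it does not show that
\eqref{IP} is hard on average for all algorithms. The critical case $\beta=0$
remains open, as do markets in which combinations only join neighboring
expiration dates.

\end{document}
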